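\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\P{\mathbb{P}}
\def\e{\varepsilon}
\def\tran{\mathsf{T}}
\def\cdf{\mathrm{cdf}}
\def\Id{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{All Marginals for the Price of Two:\\ Efficient Private Synthetic Data with Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

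\begin{document}
\maketitle

\begin{abstract}
Boedihardjo, Strohmer and Vershynin showed how to generate, in polynomial time, differentially private synthetic data in $\{0,1\}^p$ that preserves most marginals of a fixed dimension $d$. To reach average error $\alpha$, their guarantee and its later refinements require a number of records that is exponential in $1/\alpha^2$ and doubly exponential in $d$. We show that $O(p/(\e\alpha^2))$ records suffice under $\e$-differential privacy, for all $d=1,\dots,p$ simultaneously. For $\alpha\ge p^{-1/2}$ this is optimal, already for $d=2$. The running time is $2^{O(1/\alpha^2)}$ times a fixed polynomial. Under $(\e,\delta)$-differential privacy, the factor $p$ becomes $\sqrt{p\log(1/\delta)}$. The proof rests on two probabilistic facts: one bounded kernel controls the marginals of every dimension, and the mean of this kernel is stable under any perturbation of the data whose second moment matrix has small operator norm.
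\end{abstract}

\section{Introduction}

A synthetic data set is published before anyone knows how it will be used. Its maker would like it to answer many questions correctly, to reveal little about any individual, and to be computable from the records at hand. This paper asks how many records are needed when the questions are the marginals of Boolean data.

\subsection{State of the art}

Let $\mu$ be the empirical measure of the true data $x_1,\dots,x_n\in\{0,1\}^p$, and let $\nu$ be that of the synthetic data $y_1,\dots,y_m\in\{0,1\}^p$. For $I\subset[p]$ write $x^I=\prod_{i\in I}x(i)$. The numbers $\int x^I d\mu$ with $|I|=d$ are the {\em $d$-dimensional marginals} of $\mu$. Their mean squared error is
\begin{equation}\label{eq:err}
\err_d^2=\err_d(\mu,\nu)^2=\binom pd^{-1}\sum_{|I|=d}\Big(\int x^I\,d\mu-\int x^I\,d\nu\Big)^2 .
\end{equation}
Some averaging is unavoidable. If one-way functions exist, no efficient private algorithm produces synthetic data in which every two-dimensional marginal has error $o(1)$ \cite{UV}.

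The main result of Boedihardjo, Strohmer and Vershynin \cite[Theorems 1.1 and 5.15]{BSV} gives, for each $\kappa\in(0,1)$, a polynomial time $\e$-differentially private algorithm with
\begin{equation}\label{eq:BSV}
\E\err_d^2\lesssim 32^d\Big(\frac{\log\log n}{\kappa\log n}+\frac{p}{\e n^{1-\kappa}}+\frac1m\Big),\qquad d\le p/2 .
\end{equation}
Jain, Sah and Sawhney \cite{JSS} found the optimal order of the underlying covariance loss bound, and noted that this removes the factor $\log\log n$. A later paper of Boedihardjo, Strohmer and Vershynin \cite[Theorem 7.1]{BSV2} obtains squared error $O(16^d\beta)$ for the $d$th moment tensor from $C(\beta)p/\e$ records.

These methods partition the data into $2^{\Theta(1/\beta)}$ or more blocks and add noise to the average of each block. To guarantee $\E\err_d^2\le\alpha^2$ they need $\beta=\alpha^2 2^{-\Theta(d)}$. The resulting bounds on the sample size are therefore exponential in $2^{\Theta(d)}/\alpha^2$.

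\subsection{Our contributions}

We remove the dependence on $d$ altogether, and we make the cost of privacy optimal.

\begin{theorem}[Private synthetic data for all marginals]\label{thm:poly}
Let $\e\in(0,1)$, $n\ge2$ and $m\ge1$. There is an $\e$-differentially private algorithm that maps $x_1,\dots,x_n\in\{0,1\}^p$ to $y_1,\dots,y_m\in\{0,1\}^p$ so that
$$
\E\max_{1\le d\le p}\err_d^2\lesssim\frac1{\log n}+\frac p{\e n}+\frac1m .
$$
Its running time is polynomial in $n$ and $p$, and linear in $m$.
\end{theorem}

The implied constant is absolute. Thus the hypothesis $d=O(1)$ of \cite[Theorem 1.1]{BSV} can be dropped, and its hypothesis $n\gg(p/\e)^{1+\kappa}$ can be weakened to $n\gg p/\e$. Large $d$ is a natural regime for sparse data. If a zero encodes a diagnosis and a typical patient has about $p/d$ of them, then the $d$-dimensional marginals count the patients who have none of $d$ given diagnoses, and they are of constant order on average.

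If we fix the accuracy instead of the running time, we get the following.

\begin{theorem}[Optimal sample size]\label{thm:sample}
Let $\alpha,\e\in(0,1)$, and let $C$ be a sufficiently large absolute constant. If
$$
n\ge\frac{Cp}{\e\alpha^2},\qquad m\ge\frac C{\alpha^2},
$$
then an $\e$-differentially private algorithm achieves $\E\max_{1\le d\le p}\err_d^2\le\alpha^2$ in time $2^{O(1/\alpha^2)}\mathrm{poly}(n,p)+O(mp)$. Under $(\e,\delta)$-differential privacy with $\delta\in(0,1/2)$, the condition on $n$ can be replaced by $n\ge C\sqrt{p\log(1/\delta)}/(\e\alpha^2)$.
\end{theorem}

Both statements are special cases of Theorem~\ref{thm:main}. For small $\alpha\ge p^{-1/2}$, every $\e$-differentially private algorithm needs $n\gtrsim p/(\e\alpha^2)$ for $d=2$ alone, whatever its running time (Proposition~\ref{prop:lower}). So the marginals of all other dimensions cost only a constant factor more data. The sample size $O(p/(\e\alpha^2))$ also suffices for moments of any fixed order under convex constraints (Theorem~\ref{thm:convex}).

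We do not improve the term $1/\log n$, which agrees with \cite{JSS} for fixed $d$. By \cite{UV}, the running time in Theorem~\ref{thm:sample} cannot be polynomial in $1/\alpha$ if one-way functions exist. We do not prove that $2^{\Omega(1/\alpha^2)}$ is necessary.

\subsection{One kernel for all marginals}

Describe a record $x$ by its number of zeros $w$ and by the normalized indicator $u$ of its set of zeros. We construct a bounded map $\Phi(w,u)$ into a Hilbert space with two properties.

First, if two data sets have nearly the same mean of $\Phi$ and nearly the same distribution function of $w$, then $\err_d$ is small for every $d$ (Theorem~\ref{thm:kernel}).

Second, replacing $u$ by another random vector $c$ changes the mean of $\Phi$ by $O(\|\E(u-c)(u-c)^\tran\|^{1/2})$, where $\|\cdot\|$ is the operator norm (Theorem~\ref{thm:coupling}). This takes the place of the tensorization principle of \cite[Theorem 3.10]{BSV}. Here $c$ need not be a conditional expectation of $u$, so it can be drawn from a public list.

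\subsection{Microaggregation without releasing the averages}

As in \cite{BSV}, we project the data onto a private principal subspace and discretize it. This sorts the records into exponentially many blocks, most of which may be too small to be averaged privately. We never compute their averages. Instead we release one noisy vector, the mean of $\Phi$ over the discretized data. A convex program then searches for block weights and block averages that fit this vector and have a small residual in the operator norm. The true averages appear only in the analysis, where they show that a good solution exists.

\subsection{Related work}

The combination of a private spectral projection, a lattice and microaggregation comes from \cite{BSV}. Randomized rounding of the projected data, which saves a logarithm, comes from \cite{JSS}. Our least squares step is analyzed in the same way as the projection mechanism of Nikolov, Talwar and Zhang \cite{NTZ}. Fitting synthetic data to a noisy kernel mean was proposed in \cite{BTS}; see \cite{DHZ} for nearly minimax rates when $p$ is fixed.

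{\bf Sample size.} Nikolov \cite{Nik} proved that $O(p/(\e\alpha^2))$ records suffice for average error $\alpha$ on any one family of bounded queries on the cube, and he proved matching lower bounds for marginals. His algorithm takes time exponential in $p$ in general. For $d=2$ it has a polynomial time version, which does not output synthetic data. An optimal private estimator of the second moment matrix in the operator norm was given by d'Orsi and Novikov \cite{dN}. The noise in Section~\ref{s:noise} is a convenient way to recover the rates of these two papers, and we claim no novelty for those rates. See \cite{Fit,Zou} for recent work on general query release under $\e$-differential privacy.

{\bf Large $d$.} Average error without synthetic output is studied in \cite{GHRU,DNT,FK}. Feldman and Kothari \cite{FK} handle any one $d$ with $p^{O(\log(1/\alpha))}/\e$ records. They also construct synthetic data from $p\,\alpha^{-O(\log(1/\alpha))}/\e$ records, with a better dependence of the running time on $\alpha$ than ours. There, however, the error is averaged over all $2^p$ sets $I$, so it controls only $d$ close to $p/2$.

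\subsection{Outline of the paper}

Section~\ref{s:prelim} fixes notation and recalls two rounding schemes. Section~\ref{s:kernel} proves the two properties of $\Phi$. Section~\ref{s:noise} describes the noise. Section~\ref{s:synthetic} presents the algorithm, its analysis and the lower bound.

\section{Preliminaries}\label{s:prelim}

\subsection{Basic notation}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. The norm of a Hilbert space, including a space of matrices or tensors, is $\|\cdot\|_2$. The operator norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite order. The Euclidean unit ball of $\R^p$ is $B_2^p$. For $h=(h(0),\dots,h(p))$ we set $\|h\|_\cdf=\max_j|h(0)+\dots+h(j)|$.

For an integer $w\ge0$ let $\bar w=\max(w,1)$. To a record $x\in\{0,1\}^p$ we attach
$$
z(x)=\mathbf 1-x,\qquad w(x)=\|z(x)\|_1,\qquad u(x)=z(x)/\sqrt{\bar w(x)}\in B_2^p .
$$
If $\mu$ is a probability measure on the cube, $h(\mu)\in\R^{p+1}$ denotes the law of $w$ under $\mu$.

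As in \cite{BSV}, algorithms work with real numbers. We allow exact Gaussian sampling and spectral decompositions, and running times are in expectation.

\subsection{Differential privacy}

An algorithm $\mathcal M$ is {\em $(\e,\delta)$-differentially private} if
$$
\P\{\mathcal M(D)\in A\}\le e^\e\,\P\{\mathcal M(D')\in A\}+\delta
$$
for all measurable $A$ and all inputs $D,D'$ of size $n$ that differ in one record. The case $\delta=0$ is called $\e$-differential privacy. We use three standard facts \cite{DR}. Post-processing preserves privacy. The parameters $\e$ and $\delta$ add up under adaptive composition. Finally, suppose that one record can change a vector by at most $2$ in the Euclidean norm, and let $\e\in(0,1)$, $\delta\in(0,1/2)$. Then adding $\sigma G$ to this vector is $(\e,\delta)$-differentially private, where $G$ is standard Gaussian and $\sigma=C\sqrt{\log(1/\delta)}/\e$.

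\subsection{Randomized rounding}

We will use the volume bound of \cite[Proposition 3.7]{BSV}:
\begin{equation}\label{eq:lattice}
\big|B_2^t\cap(\beta/\sqrt t)\Z^t\big|\le(7/\beta)^t,\qquad \beta\in(0,1).
\end{equation}

\begin{lemma}[Lattice rounding]\label{lem:lattice}
Every $t$-dimensional subspace $E\subset\R^p$ contains a set $\Gamma\subset\frac98B_2^p$ with $|\Gamma|\le63^t$ and the following property. For each $v\in E\cap B_2^p$ there is a random vector $c\in\Gamma$ with $\E c=v$ and $\|\Cov(c)\|\le1/t$. The set $\Gamma$ and the law of $c$ can be computed in time $2^{O(t)}\mathrm{poly}(p)$.
\end{lemma}

\begin{proof}
Identify $E$ with $\R^t$ and let $\Gamma=\frac98B_2^t\cap(8\sqrt t)^{-1}\Z^t$. Its size is bounded by \eqref{eq:lattice} with $\beta=1/9$, and it can be enumerated one coordinate at a time. Round the coordinates of $v$ independently and without bias to adjacent multiples of $(8\sqrt t)^{-1}$. The result satisfies $\|c-v\|_2\le1/8$, and its covariance matrix is diagonal with entries at most $1/(256t)$.
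\end{proof}

To return to the Boolean cube, we cannot round coordinates independently as in \cite{BSV}. For example, the $p$ records with exactly one zero have all marginals of dimension $p/2$ equal to $1/2$, whereas independent rounding of their average gives $(1-1/p)^{p/2}\approx e^{-1/2}$. We use the pivotal method \cite{DT,Sri}, which preserves the number of zeros.

\begin{lemma}[Pivotal rounding]\label{lem:pivotal}
Let $\zeta\in[0,1]^p$ have an integer coordinate sum $w$. In time $O(p)$ one can sample $z\in\{0,1\}^p$ such that $\|z\|_1=w$, $\E z=\zeta$ and
$$
\Cov(z)\preceq2\diag\big(\zeta(i)(1-\zeta(i))\big)_{i=1}^p .
$$
\end{lemma}

\begin{proof}
Start at $\zeta$. If the current vector has a fractional coordinate, then it has two, say $i$ and $j$. Add $\xi(e_i-e_j)$, where $\xi$ has mean zero and takes the two extreme values that keep the vector in $[0,1]^p$. At least one more coordinate becomes an integer, so we reach a Boolean vector $z$ within $p$ steps. The process is a martingale with constant coordinate sum. Each increment $D$ has at most two nonzero coordinates, so $DD^\tran\preceq2\diag(DD^\tran)$. Taking expectations and summing gives $\Cov(z)\preceq2\diag(\Cov(z))$, which is the claim.
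\end{proof}

\section{One kernel for all marginals}\label{s:kernel}

\subsection{The feature map}

For an integer $w\ge0$ consider the function $f_w(s)=\sqrt{2w}\,e^{-ws}$ in $L^2(0,\infty)$. Then $f_0=0$, and
$$
\chi(w,w'):=\ip{f_w}{f_{w'}}=\frac{2\sqrt{ww'}}{w+w'}\qquad\text{for }w,w'\ge1 .
$$
In particular $\|f_w\|_2\le1$. For $v\in\frac98B_2^p$ define the orthogonal direct sum
$$
\Phi(w,v)=\bigoplus_{k\ge1}\Big(\frac58\Big)^{k/2}f_w^{\otimes(k+2)}\otimes v^{\otimes k}.
$$
Since $\frac58(\frac98)^2<\frac45$, we have $\|\Phi(w,v)\|_2\le2$. With $\chi=\chi(w,w')$, the inner products are
\begin{equation}\label{eq:gram}
\ip{\Phi(w,v)}{\Phi(w',v')}=\sum_{k\ge1}\Big(\frac58\Big)^k\chi^{k+2}\ip v{v'}^k=\frac{5\chi^3\ip v{v'}}{8-5\chi\ip v{v'}} .
\end{equation}
For a probability measure $\mu$ on the cube, put $\Phi(\mu)=\int\Phi(w(x),u(x))\,d\mu(x)$.

\begin{theorem}[One kernel for all marginals]\label{thm:kernel}
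Any two probability measures $\mu,\nu$ on $\{0,1\}^p$ satisfy
$$
\max_{1\le d\le p}\err_d(\mu,\nu)^2\lesssim\|\Phi(\mu)-\Phi(\nu)\|_2^2+\|h(\mu)-h(\nu)\|_\cdf^2 .
$$
\end{theorem}

In the next two subsections, $\Delta=\mu-\nu$, and we abbreviate $w=w(x)$, $w'=w(x')$, and so on. Define
$$
g_k(s)=\int e^{-sw}z^{\otimes k}\,d\Delta(x),\qquad s>0,\quad k=0,1,2,\dots
$$

\subsection{Passing to independent indices}

The average in \eqref{eq:err} would factor if the indices joined $I$ independently. Comparing the two distributions of $I$ directly can lose a factor of order $\sqrt d$. We avoid this loss by first adding some random indices to $I$.

\begin{lemma}[Independent indices]\label{lem:indep}
For every $1\le d<p$ there are numbers $0<a\le b\le5a/4$ such that
$$
\err_d(\mu,\nu)^2\lesssim\sum_{k\ge0}\frac{b^k}{k!}\|g_k(a)\|_2^2 .
$$
\end{lemma}

\begin{proof}
Let $\theta=d/p$ and $\eta=\theta/4$. Let $I$ and $B$ be independent random subsets of $[p]$ that contain each index independently with probabilities $\theta$ and $\eta$, respectively. Then $A=I\cup B$ contains each index independently with probability $\theta'$, where $1-\theta'=(1-\theta)(1-\eta)$. Set
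$$
F(A)=\int(1-\eta)^{-w}x^A\,d\Delta(x).
$$

{\em Step 1: adding indices.} We have $x^A=x^Ix^B$ and $\E x^B=(1-\eta)^w$. Hence $\E[F(A)\mid I]=\int x^I d\Delta$. Conditioned on $|I|=d$, the set $I$ is uniform, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\err_d^2\le\E\big[F(A)^2\,\big|\,|I|=d\big]=\frac{\E\big[F(A)^2\;\P\{|I|=d\mid A\}\big]}{\P\{|I|=d\}} .
\end{equation}

{\em Step 2: removing the conditioning.} By Stirling's formula, $\P\{|I|=d\}\gtrsim(d(1-\theta))^{-1/2}$. Given $A$, the variable $|I|$ is binomial with parameters $|A|$ and
$$
q=\frac\theta{\theta'}=\frac1{1+(1-\theta)/4},\qquad\text{so that}\quad q\ge\frac45,\quad 1-q\ge\frac{1-\theta}5 .
$$
If $|A|<d$, it cannot equal $d$. If $|A|\ge d$, its variance is at least $\frac4{25}d(1-\theta)$. Every atom of a binomial distribution with variance $V$ has mass $O(V^{-1/2})$. Thus $\P\{|I|=d\mid A\}\lesssim(d(1-\theta))^{-1/2}$ in both cases, and \eqref{eq:jensen} yields $\err_d^2\lesssim\E F(A)^2$.

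{\em Step 3: expansion.} The product $x^A(x')^A$ equals $1$ exactly when $A$ avoids the zeros of both records. These zeros occupy $w+w'-\ip z{z'}$ positions. Put $a=-\log(1-\theta)$ and $b=-\log(1-\theta')$. Then
\begin{align*}
\E F(A)^2&=\iint(1-\eta)^{-w-w'}(1-\theta')^{w+w'-\ip z{z'}}\,d\Delta(x)\,d\Delta(x')\\
&=\iint e^{-a(w+w')}e^{b\ip z{z'}}\,d\Delta(x)\,d\Delta(x')=\sum_{k\ge0}\frac{b^k}{k!}\|g_k(a)\|_2^2 .
\end{align*}
Finally, $0\le b-a=-\log(1-\theta/4)\le a/4$ by convexity of $s\mapsto-\log(1-s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

For $d=p$ we have $\err_p=|\Delta\{w=0\}|\le\|h(\mu)-h(\nu)\|_\cdf$. For $d<p$, we bound each term in Lemma~\ref{lem:indep} by a quantity that does not depend on $a$.

Consider $k=0$. Since $\Delta$ has total mass zero, summation by parts gives
$$
|g_0(a)|=\Big|\sum_{j=0}^{p-1}\big(e^{-aj}-e^{-a(j+1)}\big)\Delta\{w\le j\}\Big|\le\|h(\mu)-h(\nu)\|_\cdf .
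$$

Now let $k\ge1$. Only records with $w\ge1$ contribute to $g_k$, so $g_k(s)\to0$ as $s\to\infty$. By the Cauchy--Schwarz inequality,
$$
\|g_k(a)\|_2^2\le\Big(\int_a^\infty\|g_k'(s)\|_2\,ds\Big)^2\le\frac{a^{-k}}k\int_0^\infty s^{k+1}\|g_k'(s)\|_2^2\,ds .
$$
Expand the square and use $\ip z{z'}=\sqrt{ww'}\ip u{u'}$. The last integral becomes
$$
\iint_{w,w'\ge1}\frac{(k+1)!\,ww'\ip z{z'}^k}{(w+w')^{k+2}}\,d\Delta\,d\Delta
=\frac{(k+1)!}{2^{k+2}}\iint\chi(w,w')^{k+2}\ip u{u'}^k\,d\Delta\,d\Delta .
$$
In particular, the double integral on the right is nonnegative. Since $b/a\le5/4$ and $(k+1)/k\le2$, we obtain
$$
\frac{b^k}{k!}\|g_k(a)\|_2^2\le\frac12\Big(\frac58\Big)^k\iint\chi(w,w')^{k+2}\ip u{u'}^k\,d\Delta\,d\Delta .
$$
By \eqref{eq:gram}, the right hand sides sum over $k\ge1$ to $\frac12\|\Phi(\mu)-\Phi(\nu)\|_2^2$. \qed

\subsection{Stability under couplings}

\begin{theorem}[Coupling]\label{thm:coupling}
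Let $W\in\{0,\dots,p\}$ and $U,V\in\frac98B_2^p$ be random, with an arbitrary joint distribution. Then
$$
\|\E\Phi(W,U)-\E\Phi(W,V)\|_2^2\lesssim\big\|\E(U-V)(U-V)^\tran\big\| .
$$
\end{theorem}

\begin{proof}
Let $D=U-V$ and $\lambda=\|\E DD^\tran\|$. For a real random variable $\xi$, the Cauchy--Schwarz inequality gives
$$
\|\E\xi D\|_2^2=\sup_{\|\omega\|_2=1}\big(\E\xi\ip D\omega\big)^2\le\lambda\E\xi^2 .
$$
Apply this to each coordinate of a Hilbert space valued random vector $Y$ and sum. We get
\begin{equation}\label{eq:cs}
\|\E Y\otimes D\|_2^2\le\lambda\E\|Y\|_2^2 .
\end{equation}
Next, $U^{\otimes k}-V^{\otimes k}=\sum_{j=0}^{k-1}U^{\otimes j}\otimes D\otimes V^{\otimes(k-1-j)}$. Permuting tensor factors is an isometry, so \eqref{eq:cs} applies to each term and yields
$$
\big\|\E f_W^{\otimes(k+2)}\otimes(U^{\otimes k}-V^{\otimes k})\big\|_2\le k\,(9/8)^{k-1}\sqrt\lambda .
$$
Square, multiply by $(5/8)^k$ and sum over $k$. The series converges because $\frac58(\frac98)^2<1$.
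\end{proof}

\section{Private means}\label{s:noise}

Gaussian noise does not give $\e$-differential privacy, because its tails are too light. A geometric number of large random shifts repairs this.

\begin{proposition}[Gaussian noise with random shifts]\label{prop:noise}
Let $v_1,\dots,v_N\in B_2^k$ and $\e\in(0,1)$. Put
$$
\Lambda=\log(4N),\qquad T=\frac{4\Lambda}\e,\qquad\sigma=\frac{\sqrt{8\Lambda}}\e,\qquad Z=\sigma G+T\sum_{j=1}^JV_j .
$$
Here $G$ is standard Gaussian in $\R^k$, $\P\{J=j\}=2^{-j-1}$ for $j\ge0$, each $V_j$ is uniform on the list $\pm v_1,\dots,\pm v_N$, and all of these are independent.
\begin{enumerate}
\item For any map $a$ from records to $\conv\{v_1,\dots,v_N\}$, the vector $\frac1n\big(\sum_{i=1}^na(x_i)+Z\big)$ is $\e$-differentially private.
\item If a seminorm satisfies $\|v_j\|_*\le1$ for all $j$, then $\E\|Z\|_*\le\sigma\E\|G\|_*+T$.
\end{enumerate}
\end{proposition}

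\begin{proof}
Part 2 follows from the triangle inequality and $\E J=1$.

For part 1, let $\rho$ be the density of $Z$ and $\varphi$ that of $\sigma G$. Since $J$ is memoryless, $\rho(y)=\frac12\varphi(y)+\frac12\E\rho(y-TV_1)$. Therefore, for every $v=\pm v_j$,
\begin{equation}\label{eq:shift}
\rho(y+Tv)\le4N\rho(y).
\end{equation}
Write $Y=Z-\sigma G$. Up to an additive constant,
$$
\log\rho(y)+\frac{\|y\|_2^2}{2\sigma^2}=\log\E\exp\Big(\frac{\ip yY}{\sigma^2}-\frac{\|Y\|_2^2}{2\sigma^2}\Big),
$$
and this function is finite, smooth and convex. Comparing it with its tangent at $y$ gives
$$
\log\rho(y+Tv)\ge\log\rho(y)+T\ip{\nabla\log\rho(y)}v-\frac{T^2}{2\sigma^2}.
$$
Together with \eqref{eq:shift}, this shows that
$$
\ip{\nabla\log\rho(y)}v\le\frac\Lambda T+\frac T{2\sigma^2}=\frac\e2\qquad\text{for all }y .
$$
Changing one record moves $\sum_ia(x_i)$ by an element of $2\conv\{\pm v_j\}$. Hence the logarithm of the density of the output changes by at most $\e$ at every point.
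\end{proof}

We will release three means, each with a third of the privacy budget. For $\delta=0$ we use Proposition~\ref{prop:noise}, and for $\delta>0$ we use Gaussian noise. Define
\begin{equation}\label{eq:r}
r=\frac p{\e n}\quad\text{if }\delta=0,\qquad\qquad r=\frac{\sqrt{p\log(1/\delta)}}{\e n}\quad\text{if }0<\delta<\frac12 .
\end{equation}
In either case, the error $Z/n$ of the released mean satisfies
\begin{equation}\label{eq:release}
\E\|Z/n\|_*\lesssim r\qquad\text{whenever}\quad\log N\lesssim p,\quad\max_j\|v_j\|_*\le1,\quad\E\|G\|_*\lesssim\sqrt p .
\end{equation}
The list $v_1,\dots,v_N$ need not be stored. It is enough to be able to sample from it.

\section{Synthetic data}\label{s:synthetic}

Fix $t\in\N$. Let $\mu$ be the empirical measure of the true data, and let $X\sim\mu$.

\subsection{Private projection and labels}\label{s:labels}

We first release estimates $\hat S$ of $S=\E u(X)u(X)^\tran$ and $\hat h$ of $h(\mu)$. For $\hat S$ we use the list of the $2^p$ matrices $u(x)u(x)^\tran$, and we symmetrize the result. For $\hat h$ we use the standard basis of $\R^{p+1}$. A standard Gaussian $p\times p$ matrix has expected operator norm at most $2\sqrt p$, and Doob's inequality gives $\E\|G\|_\cdf\le2\sqrt{p+1}$. By \eqref{eq:release},
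\begin{equation}\label{eq:xi12}
\xi_1=\|\hat S-S\|\quad\text{and}\quad\xi_2=\|\hat h-h(\mu)\|_\cdf\qquad\text{satisfy}\qquad\E\xi_1+\E\xi_2\lesssim r .
\end{equation}

Suppose that $t<p$. Let $P$ be the orthogonal projection onto the span of the eigenvectors for the $t$ largest eigenvalues of $\hat S$. Let $\Gamma\subset\ran(P)$ be the set from Lemma~\ref{lem:lattice}, and let $H\subset[p]$ index the $t$ largest diagonal entries of $\hat S$. A {\em label} is a triple
$$
\ell=(w_\ell,\tau_\ell,c_\ell)\in\{0,\dots,p\}\times\{0,1\}^H\times\Gamma
$$
for which the polytope
$$
Q_\ell=\Big\{\zeta\in[0,1]^p:\ \sum_i\zeta(i)=w_\ell,\ \ \zeta|_H=\tau_\ell\Big\}
$$
is nonempty. A record $x$ receives the random label $(w(x),z(x)|_H,c)$, where $c$ is the lattice rounding of $Pu(x)$.

If $t\ge p$, we set $H=[p]$ and use as labels the $2^p$ triples $(w(x),z(x),u(x))$, so that each record has its own. In both cases $z(x)\in Q_\ell$ whenever $x$ receives the label $\ell$. The number $N$ of labels satisfies $N\le(p+1)126^{\min(t,p)}$.

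Let $L$ be the label of $X$, and let $\pi^*$ be its law. In the next two lemmas, $\hat S$ is fixed.

\begin{lemma}[Labels approximate the data]\label{lem:labels}
We have
$$
\big\|\E(u(X)-c_L)(u(X)-c_L)^\tran\big\|\le\frac2t+2\xi_1,\qquad\max_{i\notin H}S_{ii}\le\frac1t+2\xi_1 ,
$$
where a maximum over the empty set is zero.
\end{lemma}

\begin{proof}
For $t\ge p$ both left hand sides vanish, so let $t<p$. Since $S\succeq0$ and $\tr S\le1$, the $(t+1)$st largest eigenvalue of $S$ is at most $1/t$. By Weyl's inequality, every unit vector $\omega\perp\ran(P)$ satisfies
$$
\ip{S\omega}\omega\le\lambda_{t+1}(\hat S)+\xi_1\le1/t+2\xi_1 .
$$
Since $\E[c_L\mid X]=Pu(X)$, we have
$$
\E(u(X)-c_L)(u(X)-c_L)^\tran=(\Id-P)S(\Id-P)+\E\Cov(c_L\mid X).
$$
The first bound now follows from Lemma~\ref{lem:lattice}. For the second, some $j\in H$ has $S_{jj}\le1/t$. For $i\notin H$ we then get $S_{ii}\le\hat S_{ii}+\xi_1\le\hat S_{jj}+\xi_1\le1/t+2\xi_1$.
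\end{proof}

\subsection{Microaggregation and rounding}

A {\em model} $(\pi,\zeta)$ consists of a probability vector $\pi$ on the labels and a point $\zeta_\ell\in Q_\ell$ for each label. Its {\em residual} is
\begin{equation}\label{eq:residual}
R(\pi,\zeta)=\Big\|\sum_\ell\pi_\ell\Big(\frac{\zeta_\ell}{\sqrt{\bar w_\ell}}-c_\ell\Big)\Big(\frac{\zeta_\ell}{\sqrt{\bar w_\ell}}-c_\ell\Big)^\tran\Big\|+\max_{i\notin H}\sum_\ell\pi_\ell\frac{\zeta_\ell(i)}{\bar w_\ell}.
\end{equation}
Write $\Phi_\ell=\Phi(w_\ell,c_\ell)$ and $\Phi(\pi)=\sum_\ell\pi_\ell\Phi_\ell$, and let $h(\pi)$ be the law of $w_\ell$ under $\pi$.

The first lemma below turns data into a model. The second turns a model back into data.

\begin{lemma}[Microaggregation]\label{lem:micro}
Let $\zeta^*_\ell=\E[z(X)\mid L=\ell]$, with $\zeta_\ell^*\in Q_\ell$ arbitrary if $\pi^*_\ell=0$. Then $(\pi^*,\zeta^*)$ is a model, $h(\pi^*)=h(\mu)$, and
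$$
R(\pi^*,\zeta^*)\le\frac3t+4\xi_1,\qquad\|\Phi(\mu)-\Phi(\pi^*)\|_2^2\lesssim\frac1t+\xi_1 .
$$
\end{lemma}

\begin{proof}
We have $\zeta^*_\ell\in Q_\ell$ by convexity, and $h(\pi^*)=h(\mu)$ because $w_L=w(X)$. Moreover, $\zeta^*_L/\sqrt{\bar w_L}-c_L=\E[u(X)-c_L\mid L]$. Conditional expectation decreases the second moment matrix in the order $\preceq$. So the first term of \eqref{eq:residual} is at most $2/t+2\xi_1$ by Lemma~\ref{lem:labels}. Since $z(X)$ is Boolean, the second term equals $\max_{i\notin H}S_{ii}$, which is at most $1/t+2\xi_1$. The last bound follows from Lemma~\ref{lem:labels} and Theorem~\ref{thm:coupling} with $(W,U,V)=(w(X),u(X),c_L)$.
\end{proof}

Every model defines a probability measure $\nu$ on the cube: draw $\ell\sim\pi$, let $z$ be the pivotal rounding of $\zeta_\ell$, and return $\mathbf 1-z$.

\begin{lemma}[Rounding a model]\label{lem:round}
We have $h(\nu)=h(\pi)$ and $\|\Phi(\nu)-\Phi(\pi)\|_2^2\lesssim R(\pi,\zeta)$.
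\end{lemma}

\begin{proof}
The returned record has exactly $w_\ell$ zeros, which proves the first claim. Its normalized indicator is $U=z/\sqrt{\bar w_\ell}$. Conditioning on $\ell$, we see that $\E(U-c_\ell)(U-c_\ell)^\tran$ is the matrix in \eqref{eq:residual} plus
$$
\sum_\ell\pi_\ell\frac{\Cov(z\mid\ell)}{\bar w_\ell}\preceq2\diag\Big(\sum_\ell\pi_\ell\frac{\zeta_\ell(i)(1-\zeta_\ell(i))}{\bar w_\ell}\Big)_{i=1}^p ,
$$
where we used Lemma~\ref{lem:pivotal}. The entries with $i\in H$ vanish, because there $\zeta_\ell(i)\in\{0,1\}$. The other sums are bounded by the second term of \eqref{eq:residual}. Hence $\|\E(U-c_\ell)(U-c_\ell)^\tran\|\le2R(\pi,\zeta)$, and Theorem~\ref{thm:coupling} completes the proof.
\end{proof}

\subsection{Fitting a model}\label{s:fit}

The Gram matrix of the vectors $\Phi_\ell$ is given by \eqref{eq:gram}. We can therefore compute their coordinates in an orthonormal basis of their span, which has dimension at most $N$.

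Our third release is an estimate $\hat M$ of $M=\Phi(\pi^*)$. For fixed $\hat S$, the vector $M/2$ is the mean over the true data of
$$
a(x)=\tfrac12\sum_\ell\P\{x\text{ receives the label }\ell\}\,\Phi_\ell\ \in\ \conv\{\Phi_\ell/2\}.
$$
We release this mean using the list $(\Phi_\ell/2)$, and multiply by $2$. The seminorm $\|y\|_*=\max_\ell|\ip y{\Phi_\ell/2}|$ satisfies $\E\|G\|_*\le\sqrt{2\log(2N)}\lesssim\sqrt p$. By \eqref{eq:release},
\begin{equation}\label{eq:xi3}
\xi_3=\max_\ell|\ip{\hat M-M}{\Phi_\ell}|\qquad\text{satisfies}\qquad\E\xi_3\lesssim r .
\end{equation}
We then look for a model with a small value of
\begin{equation}\label{eq:objective}
\mathcal F(\pi,\zeta)=\|\Phi(\pi)-\hat M\|_2^2+\|h(\pi)-\hat h\|_\cdf+R(\pi,\zeta).
\end{equation}

This is a convex problem in the variables $\pi_\ell$ and $s_\ell=\pi_\ell\zeta_\ell$. Indeed, the constraints $s_\ell\in\pi_\ell Q_\ell$ are linear, and the operator norm in \eqref{eq:residual} equals
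$$
\max_{\|\omega\|_2=1}\ \max_{\beta\in[-3,3]^N}\ \sum_\ell\Big(2\beta_\ell\Big\langle\omega,\frac{s_\ell}{\sqrt{\bar w_\ell}}-\pi_\ell c_\ell\Big\rangle-\beta_\ell^2\pi_\ell\Big).
$$
The inner maximum is attained at $\beta_\ell=\ip\omega{\zeta_\ell/\sqrt{\bar w_\ell}-c_\ell}$, which lies in $[-3,3]$ because $\|\zeta_\ell\|_2^2\le w_\ell$. So this term is a maximum of linear functions with bounded coefficients, and a leading eigenvector provides a subgradient. The other terms of $\mathcal F$ are plainly convex. The ellipsoid method \cite{GLS} therefore minimizes $\mathcal F$ to within $1/n$ in time polynomial in $N$, $p$, $\log n$ and $\log(2+\|\hat M\|_2)$.

\begin{algorithm}[ht]
\caption{Private synthetic Boolean data for all marginals}\label{alg}
{\bf Input:} $x_1,\dots,x_n\in\{0,1\}^p$, privacy parameters $\e,\delta$, and $t,m\in\N$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Release $\hat S$ and $\hat h$, each with privacy parameters $(\e/3,\delta/3)$.
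\item Construct the labels from $\hat S$ as in Section~\ref{s:labels}.
\item Release $\hat M$ with privacy parameters $(\e/3,\delta/3)$.
\item Find a model $(\pi,\zeta)$ that minimizes \eqref{eq:objective} to within $1/n$.
\item Independently for $j=1,\dots,m$: draw $\ell\sim\pi$, let $z$ be the pivotal rounding of $\zeta_\ell$, and set $y_j=\mathbf 1-z$.
\end{enumerate}
{\bf Output:} $y_1,\dots,y_m\in\{0,1\}^p$.
\end{algorithm}

\subsection{Privacy and accuracy}

\begin{theorem}[Boolean private synthetic data]\label{thm:main}
Let $\e\in(0,1)$, $\delta\in[0,1/2)$ and $n,p,m,t\in\N$, and let $r$ be given by \eqref{eq:r}. There is an $(\e,\delta)$-differentially private algorithm that maps $x_1,\dots,x_n\in\{0,1\}^p$ to $y_1,\dots,y_m\in\{0,1\}^p$ so that
$$
\E\max_{1\le d\le p}\err_d^2\lesssim\frac1t+r+\frac1m .
$$
It runs in time $2^{O(t)}\mathrm{poly}(n,p)+O(mp)$.
\end{theorem}

\begin{proof}
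If $r>1$, any fixed output will do. Otherwise we use Algorithm~\ref{alg}.

{\em Step 1: privacy and running time.} The true data is used only in the three releases, so privacy follows from composition and post-processing. Since $N\le(p+1)126^t$ and $r\le1$, the first four steps of the algorithm take time $2^{O(t)}\mathrm{poly}(n,p)$. Each output record then takes time $O(\log N+p)=O(p)$.

{\em Step 2: the fitted model.} By construction, $\mathcal F(\pi,\zeta)\le\mathcal F(\pi^*,\zeta^*)+1/n$. Both $\Phi(\pi)$ and $M$ are convex combinations of the vectors $\Phi_\ell$. Therefore
\begin{align*}
\|\Phi(\pi)-\hat M\|_2^2-\|M-\hat M\|_2^2&=\|\Phi(\pi)-M\|_2^2-2\ip{\Phi(\pi)-M}{\hat M-M}\\
&\ge\|\Phi(\pi)-M\|_2^2-4\xi_3 .
\end{align*}
Since $h(\pi^*)=h(\mu)$, the triangle inequality gives
$$
\|h(\pi)-\hat h\|_\cdf-\|h(\pi^*)-\hat h\|_\cdf\ge\|h(\pi)-h(\mu)\|_\cdf-2\xi_2 .
$$
Combining these bounds with Lemma~\ref{lem:micro}, we obtain
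\begin{equation}\label{eq:fit}
\|\Phi(\pi)-M\|_2^2+\|h(\pi)-h(\mu)\|_\cdf+R(\pi,\zeta)\le\frac3t+4\xi_1+2\xi_2+4\xi_3+\frac1n .
\end{equation}

{\em Step 3: rounding.} Let $\nu$ be the measure defined by the fitted model. Decompose
$$
\Phi(\mu)-\Phi(\nu)=\big(\Phi(\mu)-M\big)+\big(M-\Phi(\pi)\big)+\big(\Phi(\pi)-\Phi(\nu)\big).
$$
The first difference is controlled by Lemma~\ref{lem:micro}, the second by \eqref{eq:fit}, and the third by Lemma~\ref{lem:round} and \eqref{eq:fit}. Also, $\|h(\mu)-h(\nu)\|_\cdf=\|h(\mu)-h(\pi)\|_\cdf$ is at most $1$, so its square is controlled by \eqref{eq:fit} too. Take expectations and use \eqref{eq:xi12}, \eqref{eq:xi3} and $1/n\lesssim r$. This gives
\begin{equation}\label{eq:nu}
\E\|\Phi(\mu)-\Phi(\nu)\|_2^2+\E\|h(\mu)-h(\nu)\|_\cdf^2\lesssim\frac1t+r .
\end{equation}

{\em Step 4: sampling.} Let $\nu_m$ be the empirical measure of $y_1,\dots,y_m$. Given $\nu$, these points are independent with law $\nu$. Since $\|\Phi\|_2\le2$, we have $\E\|\Phi(\nu_m)-\Phi(\nu)\|_2^2\le4/m$. The Dvoretzky--Kiefer--Wolfowitz inequality $\P\{\|h(\nu_m)-h(\nu)\|_\cdf>s\}\le2e^{-2ms^2}$ gives $\E\|h(\nu_m)-h(\nu)\|_\cdf^2\le1/m$. Hence \eqref{eq:nu} holds for $\nu_m$ with an additional term $1/m$. It remains to apply Theorem~\ref{thm:kernel} to $\mu$ and $\nu_m$.
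\end{proof}

Theorem~\ref{thm:poly} is the case $\delta=0$, $t=\lceil\log_2n\rceil$. Theorem~\ref{thm:sample} is the case $t=\lceil C/\alpha^2\rceil$.

\subsection{Convex constraints}

A simpler version of the algorithm improves \cite[Theorem 5.14]{BSV} and \cite[Theorem 7.1]{BSV2}. Here we keep an exponential dependence on $d$.

\begin{theorem}[Convex constraints]\label{thm:convex}
Let $K\subset B_2^p$ be compact and convex, $\e\in(0,1)$ and $1\le t\le p$. There is an $\e$-differentially private algorithm that maps $x_1,\dots,x_n\in K$ to $y_1,\dots,y_m\in K$ so that for all $d\in\N$,
$$
\E\Big\|\frac1n\sum_{i=1}^nx_i^{\otimes d}-\frac1m\sum_{j=1}^my_j^{\otimes d}\Big\|_2^2\lesssim\Big(\frac85\Big)^d\Big(\frac1t+\frac p{\e n}+\frac1m\Big).
$$
If $K$ is a polytope given by inequalities of total size $\mathrm{poly}(p)$, the running time is as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
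Run Algorithm~\ref{alg} with $w(x)=1$, $u(x)=z(x)=x$, $H=\emptyset$, $Q_\ell=K$, and one label for each point of $\Gamma$, taking $P=\Id$ if $t=p$. Omit $\hat h$ and the second term of \eqref{eq:residual}, and output $\zeta_\ell$ without rounding. The bound of Lemma~\ref{lem:round} is then immediate from Theorem~\ref{thm:coupling}.

The release of $\hat S$ needs a new finite list. Let $\tilde x$ be the independent unbiased rounding of $x$ to the lattice $p^{-1/2}\Z^p$. Then $\|\tilde x\|_2\le2$ and $\|\E\tilde x\tilde x^\tran-xx^\tran\|\le1/p\le1/t$. The matrix $a(x)=\frac14\E\tilde x\tilde x^\tran$ lies in the convex hull of the matrices $\frac14vv^\tran$, where $v\in2B_2^p\cap p^{-1/2}\Z^p$. By \eqref{eq:lattice} there are at most $14^p$ such $v$. A uniform one can be sampled in polynomial time by dynamic programming over the partial sums of squared coordinates. Thus Proposition~\ref{prop:noise} provides $\hat S$ with $\E\xi_1\lesssim1/t+p/(\e n)$.

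The proof of Theorem~\ref{thm:main} now gives $\E\|\Phi(\mu)-\Phi(\nu_m)\|_2^2\lesssim1/t+p/(\e n)+1/m$. The $d$th summand of $\Phi(1,x)$ is an isometric image of $(5/8)^{d/2}x^{\otimes d}$, and the result follows.
\end{proof}

\subsection{Optimality}

Lower bounds of the following kind are known \cite{Nik}. For completeness we give a proof by the packing method of Hardt and Talwar \cite{HT}.

\begin{proposition}[Optimality]\label{prop:lower}
Let $p\ge64$, $\e\in(0,1)$ and $\e n\le p^2/256$. Every $\e$-differentially private algorithm that outputs synthetic data has an input of size $n$ on which
$$
\E\err_2^2\gtrsim\min\Big(1,\frac p{\e n}\Big).
$$
Consequently, there is an absolute constant $\alpha_0>0$ such that for $p^{-1/2}\le\alpha\le\alpha_0$, the guarantee $\E\err_2^2\le\alpha^2$ requires $n\gtrsim p/(\e\alpha^2)$.
\end{proposition}

\begin{proof}
Let $q$ be the power of two in $(p/4,p/2]$, and let $k=\lceil32\e n/p\rceil$. The assumptions give $k<q$ and $k\le n$. Choose rows $s_1,\dots,s_k\in\{\pm1\}^q$ of a Hadamard matrix that are orthogonal to each other and to $\mathbf 1$.

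Given $b=(b_1,\dots,b_k)$ with $b_j\in\{0,1\}^{p-q}$, form a data set $\mu_b$ from $n_0=\lfloor n/k\rfloor\ge n/(2k)$ copies of each record $(\frac12(\mathbf 1+s_j),b_j)$, and pad it with zero records. The marginals that pair one of the first $q$ coordinates with one of the others form the matrix
$$
A_b=\frac{n_0}{2n}\sum_j(\mathbf 1+s_j)b_j^\tran,\qquad\text{which satisfies}\quad s_j^\tran A_b=\frac{n_0q}{2n}\,b_j^\tran .
$$
Bessel's inequality gives $\|A_b-A_{b'}\|_2^2\ge q\|b-b'\|_2^2/(16k^2)$.

By Hoeffding's inequality and a greedy choice, there are at least $e^{kp/16}$ strings $b$ at pairwise Hamming distance at least $kp/8$. Any two of them satisfy $\err_2(\mu_b,\mu_{b'})^2\ge1/(256k)$. So the sets of outputs $\{\nu:\err_2(\mu_b,\nu)<1/(32\sqrt k)\}$ are disjoint.

Suppose that each of these sets has probability at least $1/2$ under its own input. Applying the definition of privacy $n$ times, we find that each has probability at least $e^{-\e n}/2$ under one fixed input. Hence $e^{kp/16}\le2e^{\e n}\le2e^{kp/32}$, which is false for $p\ge64$. Therefore some input has $\E\err_2^2\gtrsim1/k$, and this is the first claim.

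The second claim follows from the first when $\e n\le p^2/256$. Otherwise it holds because $p\ge1/\alpha^2$.
\end{proof}

\end{document}
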